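# A Sharp Threshold for Gershgorin Normalization of Continuous-Time Fourier Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

The continuous-time Fourier neural operator (CTFNO) is stabilized by bounding the $\ell^1$ norm of each row of its weight matrices by a constant $M$. We determine how much stability this provides. We consider networks of width $d\ge2$ with scalar input and output on a torus, arbitrarily many Fourier modes, and lifting and projection rows of $\ell^1$ norm at most one. For ReLU, the largest possible $L^2$ Lipschitz constant at depth $L$ is $M^L\big((3+\sqrt d)/2\big)^{L-1}$ up to a factor of two, with or without biases. This gives an exact threshold. If $M\le 2/(3+\sqrt d)$, every normalized ReLU network is a contraction. For every larger $M$, normalized ReLU networks of the same width, with spatial biases and unrestricted depth, are universal. We also locate the growth factor per layer to within $0.13M$ for GELU, and to within a factor $\pi/2$ for one-dimensional ReLU networks with biases and a prescribed frequency cutoff.

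## 1. Introduction

A learned solution operator should be expressive, and it should not amplify small errors in the initial condition. Park et al. (2023) address both requirements for CTFNO, a Fourier neural operator whose weights are modulated by time. They give a universal approximation theorem, show that bounded weights imply stability, and enforce boundedness by *Gershgorin discs normalization*: each row of each pointwise or Fourier weight matrix has $\ell^1$ norm at most $M$. Their experiments show that the choice of $M$ matters. However, their approximation theorem concerns unconstrained weights, and their stability statement is qualitative.

Two elementary estimates suggest very different roles for $M$. Without activations, frequencies do not interact, and a layer amplifies perturbations by at most $2M$, whatever the width $d$. With ReLU, the standard product of spectral norms gives only $2M\sqrt d$ per layer. In a fully connected network this factor $\sqrt d$ is an artifact, which disappears when perturbations are measured in the maximum norm. One might hope for the same improvement here.

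In this work, we show that the hope fails, and we find the exact answer for ReLU: the worst-case factor per layer is $M(3+\sqrt d)/2$. The activation can move different channels of a perturbation to different frequencies. A row with a single nonzero entry at each frequency can then collect the energy of all channels at once. We construct perturbations for which this happens optimally in layer after layer.

The same construction amplifies arbitrary band-limited signals. As a result, ReLU networks with spatial biases and normalized lifting and projection pass directly from contraction to universality at $M=2/(3+\sqrt d)$, when depth and modes are unrestricted.

## 2. Background

**Fourier multipliers.** Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb T^n)$. A *multiplier* is an operator $\mathcal Kv=\mathcal F^{-1}(R\hat v)$ whose symbol $R$ is finitely supported and satisfies $R(-\xi)=\overline{R(\xi)}$. A Fourier layer (Li et al., 2021) adds a multiplier to a pointwise linear map and applies an activation $\sigma$ to each channel.

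**Time modulation.** We take inputs and outputs to be real and scalar.

**Definition 2.1 (CTFNO; Park et al., 2023).** A CTFNO of width $d$ and depth $L$ is given by
$$
v_0=Pa,\qquad v_\ell=\sigma\big(W_\ell(t)v_{\ell-1}+\mathcal K_\ell(t)v_{\ell-1}+\psi^b_\ell(t)b_\ell\big),\qquad \mathcal N(a)(t)=Qv_L .
$$
Here $P\in\mathbb R^{d\times1}$, $Q\in\mathbb R^{1\times d}$, $b_\ell\in L^\infty(\mathbb T^n;\mathbb R^d)$ and $W_\ell(t)=W_\ell\psi_\ell(t)$. The multiplier $\mathcal K_\ell(t)$ has symbol $R_\ell(t,\xi)=\varphi_\ell(t,\xi)R_\ell(\xi)$. The scalars $\varphi_\ell$ and the diagonal matrices $\psi_\ell,\psi^b_\ell$ are continuous in $t$.

This is the model of their approximation theorem. Their main text uses the *bias-free* model $b_\ell=0$.

## 3. The Threshold for Gershgorin Normalization

### 3.1 Normalized CTFNO

Write $\|A\|_\infty=\max_i\sum_j|A_{ij}|$. Throughout, $d\ge2$ and $M>0$.

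**Definition 3.1.** A CTFNO is *$M$-normalized* if, for all $\ell,t,\xi$,
$$
\|W_\ell(t)\|_\infty\le M,\qquad \|R_\ell(t,\xi)\|_\infty\le M,\qquad \|P\|_\infty\le1,\qquad\|Q\|_\infty\le 1 .
$$

The first two conditions are the Gershgorin normalization. We add the last two to fix the scale. Without them, homogeneity would allow a ReLU network to move any factor from its layers into $Q$.

### 3.2 Universal Approximation

**Theorem 3.2 (Contraction or universality).** *Let $\sigma$ be ReLU, fix the width $d\ge2$, and put $M_*=2/(3+\sqrt d)$.*

*(a) If $M\le M_*$, then for every $M$-normalized CTFNO and every $t$, the map $a\mapsto\mathcal N(a)(t)$ has $L^2$ Lipschitz constant at most $2M(M/M_*)^{L-1}<1$.*

*(b) Let $M>M_*$ and $s,s'\ge0$. Let $\mathcal A\subset H^s(\mathbb T^n)$ be compact and $\mathcal G:\mathcal A\to C([0,T];H^{s'}(\mathbb T^n))$ continuous. For every $\epsilon>0$, there is an $M$-normalized CTFNO of width $d$, with biases, such that*
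$$
\sup_{a\in\mathcal A}\ \sup_{0\le t\le T}\|\mathcal G(a)(t)-\mathcal N(a)(t)\|_{H^{s'}}<\epsilon .
$$

In case (a), no network can even reproduce the initial condition: on one of the constant inputs $\pm1$, the error is at least $1-2M$. In case (b), the normalization excludes no continuous operator.

Note that $M_*<1/2$. For $M_*<M<1/2$, every Gershgorin disc of every matrix $W_\ell(t)+R_\ell(t,\xi)$ lies strictly inside the unit disc, and yet the class is universal. The proof is in Appendix A.

### 3.3 Stability

We now allow any Lipschitz activation that is $C^1$ outside a finite set and whose extreme slopes $\alpha=\inf\sigma'$ and $\beta=\sup\sigma'$ satisfy
$$
-\beta\le\alpha\le0<\beta. \tag{1}
$$
ReLU, softplus and tanh have $(\alpha,\beta)=(0,1)$. GELU has $(\alpha,\beta)\approx(-0.129,1.129)$. Put
$$
p=\frac{\sqrt d+1}2,\qquad q=\frac{\sqrt d-1}2,\qquad \gamma=p\beta+q|\alpha|,\qquad \rho=\beta+\gamma .
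$$
Let $\Lambda_L$ be the supremum of the $L^2$ Lipschitz constant of $a\mapsto\mathcal N(a)(t)$ over all times and all $M$-normalized CTFNOs of width $d$ and depth $L$.

**Theorem 3.3 (Growth of the Lipschitz constant).** *For every such activation and every $L\ge1$,*
$$
\frac{\beta}{\sqrt2}\,M^L(\rho-|\alpha|)^{L-1}\ \le\ \Lambda_L\ \le\ 2\beta M^L\rho^{L-1}.
$$
*The lower bound holds for time-independent networks. If $\sigma(z)\to+\infty$ as $z\to+\infty$, it holds for networks that are also bias-free.*

When $(\alpha,\beta)=(0,1)$, both bounds have the base $\rho=(3+\sqrt d)/2$. The extremal networks use many modes, but about $d$ modes already give the same order of growth.

**Proposition 3.4 (Prescribed cutoff).** *Let $\sigma$ be ReLU, $n=1$ and $K\ge1$. Define $\Lambda_{L,K}$ as above, with biases allowed and all symbols supported in $|\xi|\le K$. Then*
$$
\frac{M^L}3\left(1+\frac{1+\sqrt{\min(d,K)}}{\pi}\right)^{L-1}\le\Lambda_{L,K}\le2M^L\left(\frac{3+\sqrt{\min(d,K+1)}}2\right)^{L-1}.
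$$

The two bases differ by a factor of at most $\pi/2$. Proofs are in Appendix B.

**A normalization independent of the width.** Suppose that we take the supremum over frequencies before summing a row, and require $\sum_j\sup_\xi|R_{\ell,ij}(t,\xi)|\le M$. Plancherel's theorem then gives $\max_i\|(\mathcal K_\ell w)_i\|\le M\max_j\|w_j\|$. Hence the Lipschitz constant is at most $(2\beta M)^L$ at every width.

## 4. Numerical Values

The table evaluates our bounds at three widths used by Park et al. (2023). Growth factors are per layer, in units of $M$.

| Width $d$ | ReLU: spectral-norm bound | ReLU: exact factor | ReLU: threshold $M_*$ | GELU: factor lies in |
|---|---|---|---|---|
| 8 | 5.66 | 2.91 | 0.343 | [3.27, 3.41] |
| 32 | 11.31 | 4.33 | 0.231 | [5.05, 5.19] |
| 64 | 16 | 5.50 | 0.182 | [6.53, 6.67] |

The effect is present at practical sizes. Take $d=64$, $K=63$ and $M=0.4$. Without activations, every normalized network has Lipschitz constant at most $0.8^L$. With ReLU, Proposition 3.4 gives networks whose Lipschitz constants grow faster than $1.5^L$.

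## 5. Related Work

**Universality of neural operators.** Kovachki et al. (2021) prove universality of Fourier neural operators, and Park et al. (2023) extend it to continuous time. Lanthaler et al. (2023) show that a spatial average is sufficient as the nonlocal operation. These results leave width and weights unconstrained. Our Lemma A.1 is an auxiliary construction that combines encoding by averages with the register technique of Kidger and Lyons (2020). The new content of Theorem 3.2 is the exact weight bound at which universality begins.

**Lipschitz bounds.** Row-sum constraints give width-independent bounds in the maximum norm for ordinary networks (Anil et al., 2019; Gouk et al., 2021). For convolutions, layer norms can be computed frequency by frequency and then multiplied (Sedghi et al., 2019; Zou et al., 2020). For neural operators, Kim and Kang (2022) use products of group norms, and Le and Dik (2024) obtain contractions from spectral normalization. Combettes and Pesquet (2020) improve product bounds by splitting an activation into a multiple of the identity and a remainder. We use this splitting in Lemma B.1. We know of no earlier matching bounds for frequency-wise row normalization.

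**Maximal inequalities.** Cichomski and Osękowski (2022) show that the best $L^2$ constant in Doob's inequality for a union of $d$ filtrations is $1+\sqrt d$. The amplitude profile in Lemma B.2 is modeled on their self-similar extremal function. To realize the required averages by spatial masks, we use a packing argument in the spirit of Rödl (1985).

## 6. Conclusion & Limitations

For scalar ReLU networks with normalized lifting and projection, Gershgorin normalization bounds the Lipschitz constant uniformly in depth and modes exactly when $M\le2/(3+\sqrt d)$. Above this value, networks with spatial biases are universal.

These are worst-case results. They do not contradict the qualitative stability statement of Park et al. or the regularizing effect seen in their experiments. We give no useful bound on the depth or cutoff in Theorem 3.2(b). The exact growth factor remains open for GELU and for a fixed cutoff.

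## A. Universal Approximation

### A.1 Mathematical Notation

| Symbol | Description |
|---|---|
| $e(x)$ | $\exp(2\pi\sqrt{-1}\,x)$ |
| $\mathbf e_i$ | standard basis vector |
| $1_E$ | indicator of a measurable set $E$ |
| $V_K$ | real trigonometric polynomials with frequencies $\lvert\xi\rvert_\infty\le K$ |
| $\Theta^*$ | adjoint of $\Theta$ in $L^2$ |

**Gated networks.** In this appendix $\sigma$ is ReLU. A *gated network* has time-independent weights, and each channel of each layer does one of two things. It either adds a bias and applies ReLU, or has no bias and multiplies its preactivation by an indicator $1_E$, called a *gate*. Taking $E=\mathbb T^n$ passes the preactivation unchanged.

If $|z|\le C$, then
$$
\sigma\big(z+C(2\cdot1_E-1)\big)=1_Ez+C1_E. \tag{2}
$$
The offset $C1_E$ does not depend on the input, so the next layer can cancel its contribution through the bias. Thus, on inputs with uniformly bounded preactivations, a gated network is realized by a ReLU network with the same weights. If the last layer has gates, the two outputs differ by a fixed function.

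### A.2 Proof of Theorem 3.2

Part (a) is the upper bound of Theorem 3.3. For part (b), we first compute a small multiple of the desired output and then amplify it.

**Lemma A.1.** *Let $\mathcal G,\mathcal A,\epsilon$ be as in Theorem 3.2(b). There are $K_0$, a map $u:[0,T]\times\mathcal A\to V_{K_0}$ uniformly within $\epsilon/2$ of $\mathcal G$ in $H^{s'}$, and $\kappa>0$ with the following property. Some $M$-normalized gated network using two channels has final state $(\kappa u(t,a),0)$ and uniformly bounded preactivations. Time enters only through spatially constant biases, in channels that read only a spatial mean.*

*Proof.* The set of all values $\mathcal G(a)(t)$ is compact, so Fourier truncation converges uniformly on it. Each Fourier coefficient is continuous on $[0,T]\times\mathcal A$.

By the Stone–Weierstrass theorem, the functions $\exp(\langle a,w\rangle+ct)$, with $w$ a real trigonometric polynomial, span a dense subspace of $C([0,T]\times\mathcal A)$. On a compact interval, the exponential is a uniform limit of combinations of shifted ReLUs. We may therefore take
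$$
u=\sum_{j=1}^Jh_j\phi_j,\qquad h_j=\sigma\big(\langle a,w_j\rangle+c_j(t)\big),
$$
with $w_j,\phi_j\in V_{K_0}$ and $c_j$ affine.

Choose $K_1\ge K_0$ and orthonormal $\chi_1,\dots,\chi_J\in V_{K_1}$ orthogonal to $V_{K_0}$. Let $E$ be a cube centered at zero, so small that $\widehat{1_E}>0$ on $|\xi|_\infty\le K_1$. For $w\in V_{K_1}$, let $\Theta_w$ have symbol $\hat w/\widehat{1_E}$ on these frequencies and zero elsewhere. Then
$$
\Theta_w1_E=w,\qquad \int_E\Theta_w^*m=\langle m,w\rangle .
$$
Given $w,\phi\in V_{K_1}$ and $c(t)$, put $h=\sigma(\langle m,w\rangle+c(t))$. Four layers perform the update
$$
(m,0)\mapsto(m,1_E\Theta_w^*m)\mapsto(m,h)\mapsto(m,h1_E)\mapsto(m+h\phi,0).
$$
The second takes a mean, and the fourth uses $\Theta_\phi$.

Start by projecting $a$ onto $V_{K_0}$. Apply the updates $(w,c,\phi)=(w_j,c_j,\chi_j)$, and remove the $V_{K_0}$ component with a multiplier. The first channel is now $\sum_jh_j\chi_j$. Next apply the updates $(\chi_j,0,\phi_j)$, and project onto $V_{K_0}$. Since $h_j\ge0$, the result is $u$. All preactivations are uniformly bounded because $\mathcal A$ is bounded in $L^2$.

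Finally, multiply the weights of every layer by a small $\delta>0$, and the bias of layer $\ell$ by $\delta^\ell$. The network becomes $M$-normalized, and its $\ell$-th state is multiplied by $\delta^\ell$. ∎

The next lemma is where the threshold enters. It is proved in Appendix B.4.

**Lemma A.2 (Amplifier).** *If $M>M_*$, then for arbitrarily large $A$ there is a sequence of $M$-normalized layers of width $d$ on $\mathbb T$, with every channel gated, that maps the constant function $\mathbf e_1$ to $A(\mathbf e_1-\mathbf e_2)$. All gates of the last layer equal one.*

*Proof of Theorem 3.2(b).* Take $u,K_0,\kappa$ from Lemma A.1, an amplifier with $A\kappa\ge2$, and an integer $B>2K_0$. We lift the amplifier to $\mathbb T^n$. Keep its pointwise weights, replace each gate $1_E(x)$ by $1_E(Bx_1)$, and replace each symbol $R$ by
$$
\widetilde R(\xi+B\nu\mathbf e_1)=R(\nu)\qquad(|\xi|_\infty\le K_0,\ \nu\in\mathbb Z),
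$$
with $\widetilde R=0$ elsewhere. The frequency blocks are disjoint, so $\widetilde R$ is well defined and $M$-normalized. For $m\in V_{K_0}$ and $w\in L^2(\mathbb T;\mathbb R^d)$,
$$
\widetilde{\mathcal K}\big(m(x)\,w(Bx_1)\big)=m(x)\,(\mathcal Kw)(Bx_1).
$$
The analogous identity holds for gates and pointwise weights. Hence the lifted amplifier maps $m\mathbf e_1$ to $Am(\mathbf e_1-\mathbf e_2)$.

Append it to the network of Lemma A.1, replace its last gates by ReLU, and set $Q=(\mathbf e_1-\mathbf e_2)^\top/(A\kappa)$. Then $\|Q\|_\infty\le1$. Since $\sigma(z)-\sigma(-z)=z$, the output is exactly $u(t,a)$.

Remove the remaining gates using (2). A channel with a time-dependent bias reads only a mean, so its correction is a constant. Thus every bias has the form required by Definition 2.1. ∎

## B. Stability

### B.1 Upper Bound

For an $\mathbb R^d$-valued function $w$, define the norm
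$$
\|w\|_*=\Big(\sum_\xi\max_i|\hat w_i(\xi)|^2\Big)^{1/2}.
$$
It dominates $\max_i\|w_i\|$. Normalized pointwise weights and multipliers each have operator norm at most $M$ for $\|\cdot\|_*$.

**Lemma B.1.** *If $D(x)$ is diagonal with entries in $[\alpha,\beta]$, then $\|Dw\|_*\le\gamma\|w\|_*$.*

*Proof.* Write $D=\frac{\beta+\alpha}2I+\frac{\beta-\alpha}2\operatorname{diag}(s_i)$ with $|s_i|\le1$. By Plancherel's theorem,
$$
\|(s_iw_i)_i\|_*^2\le\sum_i\|s_iw_i\|^2\le d\,\|w\|_*^2. \tag{3}
$$
It remains to note that $\frac{\beta+\alpha}2+\frac{\beta-\alpha}2\sqrt d=\gamma$. ∎

Fix $t$ and two inputs, and let $w_\ell$ be the difference of their hidden states divided by the distance between the inputs. Then $\|w_0\|_*\le1$ and
$$
w_\ell=D_\ell(W_\ell+\mathcal K_\ell)w_{\ell-1},
$$
where $D_\ell$ is a diagonal matrix of divided differences of $\sigma$, with entries in $[\alpha,\beta]$. Put $f^1=(W_1+\mathcal K_1)w_0$, and $f^k=\mathcal K_kw_{k-1}$ for $k\ge2$. Unrolling the pointwise part gives
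$$
w_\ell=\sum_{k=1}^\ell D_\ell W_\ell\cdots D_{k+1}W_{k+1}D_kf^k. \tag{4}
$$

We claim that the $k$-th term has $*$-norm at most $\gamma(\beta M)^{\ell-k}\|f^k\|_*$, so that the factor $\gamma$ is paid only once. With $f^k$ and the $D_j$ fixed, this norm is convex in each $W_j$. It therefore suffices to consider matrices in which each row has one nonzero entry, equal to $\pm M$.

For such matrices, each component of the term is $\pm M^{\ell-k}$ times a component of $f^k$ times a product of $\ell-k+1$ functions with values in $[\alpha,\beta]$. By (1), that product takes values in $\beta^{\ell-k}[\alpha,\beta]$. Selecting components, with repetitions and signs, does not increase $\|\cdot\|_*$. The claim follows from Lemma B.1.

Set $c_\ell=\sum_{k\le\ell}(\beta M)^{\ell-k}\|f^k\|_*$. The claim gives $\|w_\ell\|_*\le\gamma c_\ell$, so
$$
c_1\le2M,\qquad c_{\ell+1}\le\beta Mc_\ell+M\gamma c_\ell=M\rho\,c_\ell .
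$$
The triangle inequality in (4) also gives $\max_i\|w_{L,i}\|\le\beta c_L$. Hence $\|Qw_L\|\le2\beta M^L\rho^{L-1}$. ∎

### B.2 Extremal Functions

All lower bounds are constructed on $\mathbb T$. They extend to $\mathbb T^n$ by using functions of $x_1$ alone. We need near equality in Lemma B.1 in a form that can be repeated.

**Lemma B.2.** *For every $\eta>0$, there exist*

- *a finite set $S$ of odd integers, partitioned into symmetric sets $S_1,\dots,S_d$;*
- *real functions $f_1,\dots,f_d$ of norm one, with spectrum $S$ and $|\hat f_1|=\dots=|\hat f_d|$;*
- *finite unions of intervals $E_1,\dots,E_d\subset\mathbb T$, of period $1/2$,*

*such that, with $\Pi_i$ the Fourier projection onto $S_i$,*
$$
\big\|(2\cdot1_{E_i}-1)f_i-\sqrt d\,\Pi_if_i\big\|\le\eta\qquad(1\le i\le d). \tag{5}
$$

*Proof.* We construct the Fourier amplitudes, choose phases and masks on a finite group, and transfer the result to the circle. Fix $\delta>0$.

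**Step 1: amplitudes.** For positive integers $k_0,k_1$, put
$$
k=k_0+k_1,\qquad\lambda=\sqrt{(d-1)k_0/k_1},\qquad\mu=(k_0+k_1\lambda)/k .
$$
We have $d-1=4pq$ and $p+q=1+2q=\sqrt d$. Hence $\lambda\to2p$ and $\mu\to p$ as $k_1/k_0\to q/p$. Choose $k_0,k_1$ with
$$
|2\mu-1-\sqrt d|\le\delta,\qquad|2\mu-\lambda|\le\delta\lambda, \tag{6}
$$
and choose $J\ge1$ with $d/(J+1)<\delta^2$.

Give each point $\nu\in\mathbb Z_k^r$ a random *level* $j(\nu)\in\{0,\dots,J\}$, with probabilities proportional to $\lambda^{-2j}$. Also give it a uniform random *label* in $\{1,\dots,d\}$. All choices are independent. Set $g(\nu)=\lambda^{j(\nu)}$, so that all levels contribute equally to $\mathbb E\,g(\nu)^2$.

Fix a label $i$. For $0\le j<J$, call a point *$j$-low* if it has level $j$ and label $i$. Call it *$j$-high* if it has level $j+1$ and a different label. These $2J$ types are disjoint, and the probabilities of being $j$-low and $j$-high have ratio $\lambda^2/(d-1)=k_0/k_1$. The points of no type contribute a fraction $1/(J+1)$ of $\mathbb E\,g^2$.

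Call an axis-parallel line *good* if, for some $j$, it consists of $k_0$ $j$-low points and $k_1$ $j$-high points. In round $s=1,\dots,r$, select every good line in direction $s$ that avoids the lines already selected. Let $U_i$ be the set left uncovered. This selection is made separately for each $i$.

For fixed $i$ and $j$, let $\pi_s^0$ be the probability that a given point is $j$-low and uncovered after round $s$. Define $\pi_s^1$ likewise for $j$-high points. A point's status after round $s$ depends only on the levels and labels in its coset of the first $s$ coordinate directions. The points of a line in direction $s+1$ lie in distinct cosets, so their pairs (type, status) are independent and identically distributed. Therefore
$$
\pi_{s+1}^c=\pi_s^c-\frac{k_c}k\binom k{k_0}(\pi_s^0)^{k_0}(\pi_s^1)^{k_1}\qquad(c=0,1).
$$
This recursion does not depend on $r$ and preserves the ratio $k_0/k_1$. Both sequences decrease, and passing to the limit in the recursion shows that both tend to zero.

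For large $r$, it follows that $\mathbb E\sum_i\sum_{U_i}g^2<\delta^2\,\mathbb E\sum g^2$. Fix an outcome with
$$
\sum_i\sum_{U_i}g^2\le\delta^2\sum g^2 .
$$

Let $\Gamma_i$ be the set of points with label $i$. Define $g_i$ to be the mean of $g$ on each line selected for $i$, and zero on $U_i$. On a selected line, $2g_i-g$ equals $(2\mu-1)g$ at low points and $(2\mu-\lambda)g/\lambda$ at high points. Using (6) on these lines and the last estimate on $U_i$, we obtain
$$
\|2g_i-g-\sqrt d\,1_{\Gamma_i}g\|_{\ell^2}\le(1+2p)\,\delta\,\|g\|_{\ell^2}. \tag{7}
$$

**Step 2: phases and masks.** Let $\tau_i(\nu)\in\{1,\dots,r\}$ be the direction of the line selected for $i$ through $\nu$, and set $\tau_i=0$ on $U_i$. On $G=\mathbb Z_k^r\times\mathbb Z_{r+1}$, with uniform probability measure, define $F_i$ by
$$
\hat F_i(\nu,\nu')=g(\nu)\,e\Big(-\frac{\nu'\tau_i(\nu)}{r+1}\Big).
$$
The moduli $|\hat F_i|$ do not depend on $i$. The phases place lines of different directions on different slices of $G$:
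$$
F_i(y,s)=(r+1)\sum_{\nu:\,\tau_i(\nu)=s}g(\nu)\,e(\nu\cdot y/k).
$$
Let $\Omega_i=\{(y,s):s\ne0,\ y_s=0\}$. Multiplication by the indicator of $\{y_s=0\}$ averages Fourier coefficients along direction $s$, and $\{\tau_i=s\}$ is a union of lines in that direction. Thus multiplying $F_i$ by $1_{\Omega_i}$ replaces $g$ by $g_i$ in both formulas.

Put $\chi_i=2\cdot1_{\Omega_i}-1$, and let $\Pi_i^G$ be the projection onto the frequencies $\Gamma_i\times\mathbb Z_{r+1}$. After rescaling so that $\|F_i\|=1$, inequality (7) becomes
$$
\|\chi_iF_i-\sqrt d\,\Pi_i^GF_i\|\le(1+2p)\delta. \tag{8}
$$

**Step 3: transfer to the circle.** Write $G=\prod_{s=1}^{r+1}\mathbb Z_{m_s}$ and regard it as a grid in $\mathbb T^{r+1}$. Extend $\chi_i$ to be constant on the cell centered at each grid point. For a function $F$ on $G$, extend $\hat F$ periodically and set
$$
\iota F(x)=N^{-(r+1)/2}\sum_{\nu\in\prod_s\{1,\dots,m_sN\}}\hat F(\nu)\,e(\nu\cdot x).
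$$
The map $\iota$ is an $L^2$ isometry. Also $\iota F(x)=\sum_{y\in G}F(y)\Phi_N(x-y)$, where $|G|\,|\Phi_N|^2$ is a product of Fejér kernels. These concentrate at zero, so $\|\chi_i\,\iota F_i-\iota(\chi_iF_i)\|\to0$ as $N\to\infty$. By (8), we can fix $N$ with
$$
\|\chi_i\,\iota F_i-\sqrt d\,\iota\Pi_i^GF_i\|<(2+2p)\delta\quad\text{for all }i. \tag{9}
$$

For a large even integer $B$, put $x(z)=(Bz,B^2z,\dots,B^{r+1}z)$ and define
$$
f_i(z)=\sqrt2\operatorname{Re}\big[e(z)\,\iota F_i(x(z))\big],\qquad E_i=\{z:\chi_i(x(z))=1\}.
$$
The frequencies $\pm(1+\sum_s\nu_sB^s)$ are distinct and odd. Assign each to $S_i$ according to the label of $(\nu_1,\dots,\nu_r)\bmod k$. The three listed properties then hold, and
$$
\Pi_if_i(z)=\sqrt2\operatorname{Re}\big[e(z)\,\iota\Pi_i^GF_i(x(z))\big].
$$

Each nontrivial character of $\mathbb T^{r+1}$ has mean zero along $x(z)$ once $B$ is large. By Weyl's criterion, the mean of a Riemann integrable function along this curve converges to its integral. Apply this to the squared modulus of the function in (9). For large $B$, the left side of (5) is at most $\sqrt2(2+2p)\delta$. Since $\delta$ was arbitrary, the lemma follows. ∎

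### B.3 Lower Bound

**A linear chain.** Take the objects of Lemma B.2. Let $\theta_i=\hat f_i/\hat f_1$ on $S$ and $\theta_i=0$ elsewhere. Set $P=\mathbf e_1$ and $Q=\mathbf e_1^\top$. In the first layer take $W_1=0$ and $R_{1,i1}=M\theta_i$, with all other columns zero. For $\ell\ge2$, take
$$
W_\ell=MI,\qquad R_{\ell,ij}=M\theta_i\overline{\theta_j}\,1_{S_j}.
$$
At each frequency, each row has at most one nonzero entry, so these weights are $M$-normalized. Put $D_\ell=\operatorname{diag}(\beta1_{E_i}+\alpha1_{E_i^c})$ for $\ell<L$, and $D_L=\beta I$. Define
$$
\mathcal C=QD_L(W_L+\mathcal K_L)\cdots D_1(W_1+\mathcal K_1)P .
$$

Below, $O(\eta)$ denotes an $L^2$ error whose constant depends only on $d,L,M,\beta$. By (5),
$$
\Pi_j(1_{E_j}f_j)=p\,\Pi_jf_j+O(\eta),\qquad\Pi_j(1_{E_j^c}f_j)=-q\,\Pi_jf_j+O(\eta).
$$
Consequently, for $\ell\ge2$ and scalars $X,Y$, the multiplier $\mathcal K_\ell$ maps $\big((X1_{E_j}+Y1_{E_j^c})f_j\big)_j$ to $M(pX-qY)(f_i)_i$, up to an error $(|X|+|Y|)\,O(\eta)$.

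By induction, on input $f_1$, the $i$-th channel just before $D_\ell$ is
$$
M^\ell(X_\ell1_{E_i}+Y_\ell1_{E_i^c})f_i+O(\eta),
$$
where $X_1=Y_1=1$ and
$$
\begin{pmatrix}X_{\ell+1}\\Y_{\ell+1}\end{pmatrix}=\begin{pmatrix}\beta(1+p)&-q\alpha\\p\beta&\alpha(1-q)\end{pmatrix}\begin{pmatrix}X_\ell\\Y_\ell\end{pmatrix}.
$$
This matrix has trace $\rho-|\alpha|>0$ and determinant $-2|\alpha|\beta$. We have $X_2=\rho$, and the Cayley–Hamilton theorem gives
$$
X_{\ell+2}=(\rho-|\alpha|)X_{\ell+1}+2|\alpha|\beta X_\ell .
$$
Hence $X_L\ge(\rho-|\alpha|)^{L-1}$. Taking the inner product of the function in (5) with $f_1$, for $i=1$, shows that $\|1_{E_1}f_1\|^2\ge(1-\eta)/2$. Therefore
$$
\|\mathcal Cf_1\|\ge\frac\beta{\sqrt2}M^L(\rho-|\alpha|)^{L-1}-O(\eta). \tag{10}
$$

It remains to approximate $\mathcal Cf_1$ by a difference quotient of an actual network. Fix $\eta$, and let $0<\delta\le M$.

**A base input, with biases.** Choose open intervals $J_+$ and $J_-$ on which $\sigma'$ is within $\delta$ of $\beta$ and $\alpha$, respectively. Let $Z$ be an open neighborhood of the endpoints of all the $E_i$, of period $1/2$ and measure less than $\delta$. Consider
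$$
v_0^\circ=0,\qquad z_\ell^\circ=W_\ell v_{\ell-1}^\circ+b_\ell,\qquad v_\ell^\circ=\sigma(z_\ell^\circ). \tag{11}
$$
By the Weierstrass theorem, we can successively choose trigonometric polynomials $b_\ell$ of period $1/2$ with the following property. Outside $Z$, the function $z_{\ell,i}^\circ$ lies in $J_+$ where $D_{\ell,ii}=\beta$, and in $J_-$ where $D_{\ell,ii}=\alpha$.

All states in (11) have even spectrum, so the multipliers annihilate them. They are therefore the true states of the network on the input $a_0=0$.

**A base input, without biases.** Suppose that $\sigma(z)\to+\infty$ as $z\to+\infty$. Let $K'$ bound the degrees of the $b_\ell$. Choose an open neighborhood $Z'$ of $\{0,1/2\}$, of period $1/2$ and measure less than $\delta$, on which $\cos(2\pi\xi x)\ge1/2$ for all even $|\xi|\le K'$.

Replace $W_1$ by $\delta I$, and run (11) from $v_0^\circ=Pa_0$ with $a_0=N1_{Z'}$. Nothing changes outside $Z'$. On $Z'$, the first component of every state tends uniformly to $+\infty$ as $N\to\infty$. Hence $\operatorname{Re}\hat v_{\ell-1,1}^\circ(\xi)\to+\infty$ for all even $|\xi|\le K'$.

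The symbol $R_\ell$ is so far zero at these frequencies. Give it the first column $\hat b_\ell(\xi)/\hat v_{\ell-1,1}^\circ(\xi)$ there. For large $N$ it remains $M$-normalized, and now $\mathcal K_\ell v_{\ell-1}^\circ=b_\ell$. Thus the bias-free network has the states $v_\ell^\circ$ on the input $a_0$.

**The difference quotient.** In either case, compare the inputs $a_0$ and $a_0+\tau f_1$. Their preactivations differ uniformly by $O(\tau)$. For small $\tau>0$, the divided-difference matrices are therefore within $\delta$ of $D_\ell$ outside a set of measure at most $2\delta$.

The difference quotient of the outputs is obtained from $\mathcal Cf_1$ by substituting these matrices. In the bias-free case, we also replace $W_1$ by $\delta I$ and alter the symbols at even frequencies.

The intermediate functions in $\mathcal Cf_1$ are bounded, do not depend on $\delta$, and have odd spectrum. Each modified layer therefore differs from the original by $O(\sqrt\delta)$ in $L^2$ on the corresponding intermediate function. All the layers have $L^2$ operator norms bounded independently of $\delta$. By telescoping, the difference quotient is $\mathcal Cf_1+O(\sqrt\delta)$.

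Letting $\delta\to0$, and then $\eta\to0$ in (10), completes the proof of Theorem 3.3. ∎

### B.4 Proof of Lemma A.2

We use the Khintchine inequality with Szarek's (1976) constant: for real $c_j$ and independent uniform signs $\varepsilon_j$,
$$
\mathbb E\Big|\sum_j\varepsilon_jc_j\Big|\ge\Big(\frac12\sum_jc_j^2\Big)^{1/2}. \tag{12}
$$
It lets us enter and leave the chain $\mathcal C$ at a cost independent of its depth.

**Lemma B.3.** *For every real $h\in L^2(\mathbb T)$, there are a scalar multiplier $\Theta$ with symbol of modulus at most one and a set $E$ such that $\int_E\Theta h\ge\|h\|/5$.*

*Proof.* Assume $h\neq0$. Take a Fourier truncation $h'=\sum_{j\ge0}h_j$ with $\|h'\|\ge\frac45\|h\|$, where $h_j$ is the real harmonic with frequencies $\pm j$. The function $V=\sum_jh_j^2$ satisfies $V\le2\|h'\|^2$ and $\int V=\|h'\|^2$. By (12),
$$
\mathbb E\Big\|\sum_j\varepsilon_jh_j\Big\|_{L^1}\ge\int\sqrt{V/2}\ge\frac{\|h'\|}2 .
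$$
Fix signs that attain this bound. After reversing all of them if necessary, the positive part of $\Theta h=\sum_j\varepsilon_jh_j$ has integral at least $\|h'\|/4$. Let $E$ be the set where $\Theta h>0$. ∎

For ReLU, the matrices $D_\ell$ are gates. If $M>M_*$, then $M\rho>1$. By (10), we can make $\|\mathcal Cf_1\|$ arbitrarily large by choosing first $L$ and then $\eta$.

Put $h=\mathcal Cf_1/\|\mathcal Cf_1\|$, so that $\|\mathcal C^*h\|\ge\|\mathcal Cf_1\|$. Lemma B.3, applied to $\mathcal C^*h$, gives $\Theta$ and $E$ with
$$
\|\mathcal C\Theta^*1_E\|\ge\langle1_E,\Theta\mathcal C^*h\rangle\ge\|\mathcal Cf_1\|/5 .
$$
A second application gives $\Theta'$ and $E'$ with
$$
\int_{E'}\Theta'\mathcal C\Theta^*1_E\ge\|\mathcal Cf_1\|/25 .
$$

Now compose the following normalized layers, setting unspecified weights to zero.

1. Multiply the first channel by $M$ and gate it by $E$.
2. Apply the layers of $\mathcal C$, with $\mathcal K_1$ replaced by $\mathcal K_1\Theta^*$. Recall that $W_1=0$.
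3. Apply $M\Theta'$ to the first channel and gate it by $E'$.
4. Write $M$ times the mean of the first channel into channel one, and its negative into channel two.

They map $\mathbf e_1$ to $A(\mathbf e_1-\mathbf e_2)$ with $A\ge M^3\|\mathcal Cf_1\|/25$. ∎

### B.5 Proof of Proposition 3.4

**Upper bound.** Let $\|\cdot\|_{*,K}$ be the seminorm obtained by restricting the sum in $\|\cdot\|_*$ to $|\xi|\le K$. Then $\|\mathcal K_\ell w\|_*\le M\|w\|_{*,K}$.

For real functions, each of the $K+1$ sets $\{\pm\xi\}$ contributes at most $\max_i\|s_iw_i\|^2$ to the left side of (3). Thus Lemma B.1 holds with $\|Dw\|_{*,K}$ on the left and $\min(d,K+1)$ in place of $d$. The argument of Appendix B.1 applies with $\|w_\ell\|_{*,K}$ in place of $\|w_\ell\|_*$.

**Lower bound.** Put $k=\min(d,K)$ and $\gamma_0=(1+\sqrt k)/\pi$. By (12), there are signs for which
$$
f(x)=\sum_{j=1}^k(\varepsilon_j\cos2\pi jx+\varepsilon_j'\sin2\pi jx)
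$$
satisfies $\|f\|_{L^1}\ge\sqrt{k/2}$. Note that $|\hat f(j)|=1/\sqrt2$ for $1\le j\le k$.

Fix such a $j$, and write $c_\phi(x)=\cos(2\pi jx-\phi)$. For one of the two sets $E=\{\pm fc_\phi>0\}$,
$$
|\widehat{1_Ef}(j)|\ge\frac12\int|fc_\phi|+\frac12\Big|\int fc_\phi\Big| .
$$
The average of the right side over $\phi$ is $(\|f\|_{L^1}+|\hat f(j)|)/\pi\ge\gamma_0|\hat f(j)|$. We can therefore choose $E_j$ with $|\widehat{1_{E_j}f}(j)|\ge\gamma_0|\hat f(j)|$.

Use the first $k$ channels, and define a multiplier $\mathcal R$ by
$$
R_{ij}(\pm j)=\gamma_0\,\hat f(\pm j)\big/\widehat{1_{E_j}f}(\pm j)\qquad(1\le i,j\le k),
$$
with all other entries zero. Its rows have $\ell^1$ norm at most one, and it maps $w=(1_{E_j}f)_j$ to $(\gamma_0f)_i$. With $D=\operatorname{diag}(1_{E_j})$, we obtain the exact relation
$$
D(I+\mathcal R)w=(1+\gamma_0)w .
$$

Take $P=(1,\dots,1)^\top$, $Q=\mathbf e_1^\top$, $W_\ell=MI$, $\mathcal K_1=0$, and $\mathcal K_\ell=M\mathcal R$ for $\ell\ge2$. Use the gates $D$ in all layers but the last, whose gates equal one. On input $f$, the output is $Mf$ if $L=1$, and
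$$
M^L(1+\gamma_0)^{L-2}(1_{E_1}+\gamma_0)f
$$
if $L\ge2$. Since $\gamma_0\ge(1+\gamma_0)/3$, its norm is at least $\frac13M^L(1+\gamma_0)^{L-1}\|f\|$. By (2), a ReLU network with the same weights has the same output difference on the inputs $f$ and $0$. ∎
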